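# Near-Bayes-Optimal Exploration in Polynomial Time for Every Prior over Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayes-optimal agent balances exploration and exploitation perfectly, but its policy is NP-hard even to approximate. We show that a polylogarithmic factor of extra experience removes this barrier. For every prior over $M$ MDPs of horizon $H$, a polynomial-time algorithm comes within $\epsilon$ of the return that the Bayes-optimal learner reaches in $K$ episodes, using $O(K\log M\log^2H/\epsilon^2)$ episodes. The same method gives Bayesian regret within a polylogarithmic factor of the optimum, plus an unavoidable $\tilde O(\sqrt K)$ term, and a polylogarithmic approximation for Bayes-adaptive shortest paths with restarts. Without restarts, it acts $\epsilon$-Bayes-optimally on all but $\tilde O(\log^2M/(\epsilon^3(1-\gamma)))$ steps. None of these overheads depends on the number of states or actions, and no separation, mixing or contraction assumption is used. The proofs summarize the belief by one median MDP and reduce the search for an informative policy to maximizing an electrical conductance.

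## 1 Introduction

An agent often knows a set of plausible models of its environment without knowing which one is correct. A Bayes-Adaptive Markov Decision Process (BAMDP) specifies how it should act: maximize expected return under the prior, counting the value of what it will learn. The obstacle is computation.

Existing methods avoid this obstacle in three ways. Belief-space planners such as Bayes-CPACE (Lee et al. 2018) cover the reachable beliefs, at a cost that can be exponential in the number of models. Bonus methods (Kolter and Ng 2009) are efficient for special priors, and their bounds grow with the number of states and actions. Posterior sampling has strong worst-case guarantees, but on a given prior it can be far worse than the Bayes-optimal agent (Russo and Van Roy 2018).

We give a polynomial-time method that competes with the Bayes-optimal agent on every prior. The main difficulty is the horizon. An informative policy may have to remember which models it has already tested, and adding up one-step information bonuses can overstate what it learns by a factor of $H$. We overcome this with the following property:

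> Up to a factor $O(\log^2H)$, the power of any policy to distinguish models from a reference MDP is matched by a policy that remembers one past state. Such a policy can be found by concave maximization.

Our algorithm, Median-Probe, forms the reference MDP by taking a median of the plausible models at each state-action pair. It then runs a policy that nearly maximizes the evidence against that reference. If there is much evidence to be had, the belief loses entropy. If there is little, no learner can do much better than planning in the reference.

The results are as follows.

1. Median-Probe matches the Bayes-optimal $K$-episode learner with an overhead of $O(\log M\log^2H/\epsilon^2)$ (Theorem 3.2). This yields a polylogarithmic approximation for shortest paths with restarts (Corollary 3.1).
2. In every discounted BAMDP, a variant has PAC-Bayes sample complexity $\tilde O(\log^2M/(\epsilon^3(1-\gamma)))$ (Theorem 3.3).
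3. Another variant has regret $\mathrm{polylog}(M,H,K)\cdot(R_K^*+\sqrt K)$, where $R^*_K$ is the Bayes-optimal regret (Theorem 3.4). The exponent in $\sqrt K$ cannot be lowered unless NP = RP (Theorem 4.1).
4. The episodic guarantees extend to continuous states and actions, and the first also extends to continuous latent variables (Section 3.5).

## 2 Preliminaries

This section defines the model and its benchmarks, compares them, and reviews earlier work.

### 2.1 Bayes-Adaptive Markov Decision Process

A latent variable $\phi$ is drawn once from a known prior $b_0$ on a set $\Phi$ of size $M\ge2$. The agent starts in state $s_0$. At a state-action pair $z=(s,a)$ it observes an outcome drawn from $P_\phi(z)$. The outcome determines the next state and the reward. Any family $P=(P(z))_z$ of outcome distributions is called a *model*.

Until Section 3.5, all spaces are finite and the models $P_\phi$ are given as tables. *Polynomial time* means polynomial in the size of these tables and the length of the run. We write $\mathrm{Ent}(b_0)\le\ln M$ for the entropy of the prior and $C$ for absolute constants.

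In the **episodic** setting the agent returns to $s_0$ every $H$ steps, and $\phi$ stays the same. States include the time index. By padding, $H\ge2$ is a power of two, and we put $L=1+\log_2H$. Rewards are nonnegative. They sum to at most 1 along any path whose steps are each possible in some latent MDP.

A *policy* is a randomized, history-dependent rule for one episode. Its expected return in $P_\phi$ is $f_\phi(\pi)$, and $f^*_\phi=\max_\pi f_\phi(\pi)$. A *learner* chooses the policy $\pi_k$ of episode $k$ from the earlier episodes.

**Definition 2.1 (Bayes-Optimal Return and Regret).** With extrema taken over all learners,
$$V_K^*=\sup\ \mathbb E f_\phi(\pi_K),\qquad R_K^*=\inf\ \mathbb E\sum_{k=1}^K\big(f_\phi^*-f_\phi(\pi_k)\big).$$
Thus $V_1^*$ is the usual optimal value of the BAMDP.

In the **discounted** setting there is one infinite trajectory. Rewards lie in $[0,1]$, and the return is $(1-\gamma)\sum_t\gamma^tr_t$.

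**Definition 2.2 (PAC-Bayes Sample Complexity).** This is the number of steps $t$ at which the algorithm's expected return from $t$ onward, given its history, is less than $V^*(s_t,b_t)-\epsilon$. Here $b_t$ is the posterior and $V^*$ is the Bayes-optimal value.

### 2.2 Comparison of Optimality Criteria

Lee et al. (2018) train offline, redrawing $\phi$ in each episode, and seek a policy whose return is near $V_1^*$ on its first encounter with a new $\phi$. That goal is NP-hard (Proposition 4.1), so an efficient algorithm must relax it. We keep the Bayes-optimal benchmark and allow slightly more experience with the same $\phi$. Definition 2.2 is the criterion of Kolter and Ng (2009), who also hold $\phi$ fixed.

### 2.3 Related Work

PAC-Bayes algorithms for a fixed latent variable include BEB (Kolter and Ng 2009) and POMDP-lite (Chen et al. 2016). Their bounds are polynomial in the numbers of states and actions. Bordais and Raskin (2026) approximate the value for arbitrary finite priors in polynomial or exponential space, depending on the encoding.

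Goo and Hong (2026) study the minimax optimality of posterior sampling. The decision-estimation framework (Foster et al. 2021; Foster, Golowich and Han 2023) bounds the minimax regret of a model class from both sides, but does not give an efficient search over policies in general. From that framework we borrow the comparison of a learner with its run in a reference model; see also Glasgow and Rakhlin (2023). Charging exploration to entropy follows Russo and Van Roy (2018).

Guarantees relative to the Bayes-optimal policy are known in active learning, where there are no dynamics (Golovin, Krause and Ray 2010; Chen et al. 2015). They are also known for deterministic travel with noiseless observations (Gupta, Nagarajan and Ravi 2017; Lim, Hsu and Lee 2017). The travel algorithms plan against the most likely observations until many hypotheses are eliminated. Our median MDP is a stochastic counterpart of that device.

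Our planning subproblem is a submodular MDP (Prajapat et al. 2024). The deterministic case is submodular orienteering (Chekuri and Pál 2005; Rohwedder 2026). For stochastic transitions, Rohwedder and Zenklusen (2026) obtain ratio $O(\log H)$ in quasi-polynomial time, along with a trade-off between ratio and time. Theorem 3.1 gives ratio $O(\log^2H)$ in polynomial time for the coverage objectives needed here. We know of no earlier polynomial-time learner that is polylogarithmically competitive for arbitrary priors over stochastic MDPs.

## 3 Median-Probe: Competitive Exploration without a Belief Cover

We develop three tools, state the algorithm, and analyze it. Full proofs are in the supplementary material.

### 3.1 Definitions and Tools

Let $h^2(p,q)=1-\sum_o\sqrt{p(o)q(o)}$. The Hellinger distance $h$ is a metric. An *experiment* is any adaptive procedure that takes a bounded number of steps $z_1,\dots,z_n$, over one or more episodes. Its transcript includes its random seed.

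**Definition 3.1 (Evidence).** The evidence separating models $P$ and $Q$ along a sequence of steps is
$$D(P,Q)=\min\Big\{1,\ \sum_t h^2\big(P(z_t),Q(z_t)\big)\Big\}.$$

The first lemma is a two-sided form of known Hellinger chain rules (Jayram 2009; Foster et al. 2021).

**Lemma 3.1 (Evidence Measures Distinguishability).** *If $\mathbb P,\mathbb Q$ are the transcript laws of an experiment under $P,Q$, then*
$$\tfrac14\,\mathbb E_QD(P,Q)\le h^2(\mathbb P,\mathbb Q)\le16\,\mathbb E_QD(P,Q).$$
*Consequently $\mathbb E_QD\le64\,\mathbb E_PD$ and $\mathrm{TV}(\mathbb P,\mathbb Q)\le6\sqrt{\mathbb E_QD}$.*

The mean MDP is a poor reference, because a model of weight $1/H$ can perturb each of $H$ steps. We use the metric median of robust estimation instead (see Hsu and Sabato 2016).

**Definition 3.2 (Median MDP).** Let $w$ be a distribution on $\Phi$. For each $z$, take a smallest closed $h$-ball that is centered at some $P_\psi(z)$ and contains $P_\phi(z)$ with $w$-probability at least $1/2$. Its center is $\bar P(z)$.

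**Lemma 3.2 (Robustness of the Median).** *Fix any model $Q$ and any sequence of steps.*

*(a) If the models $\psi$ with $\sum_th^2(Q(z_t),P_\psi(z_t))\le B$ have weight at least $3/4$, then $\sum_th^2(Q(z_t),\bar P(z_t))\le45B$.*

*(b) $D(Q,\bar P)\le45\sum_\psi w(\psi)D(Q,P_\psi)$.*

Write $\bar f(\pi)$ for the return in $\bar P$, $\bar f^*$ for its maximum, and $\bar\pi$ for an optimal policy. Put
$$\kappa_\phi(z)=h^2(P_\phi(z),\bar P(z)),\qquad d_\phi(\pi)=\mathbb E^\pi_{\bar P}\,D(P_\phi,\bar P).$$
We need to maximize averages of $d_\phi(\pi)$ over all policies.

**Definition 3.3 (Lifted MDP).** The lifted MDP divides an episode into *legs* between *checkpoints*. The first checkpoint is $s_0$. At a checkpoint $u$ at time $t<H$, the agent picks a dyadic interval $I=[t,t+2^j]\subseteq[0,H]$, where $2^j$ divides $t$. It then acts with lifted state $(I,u,s)$, where $s$ is the current state. The state at the end of $I$ is the next checkpoint.

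Let $X$ be the set of occupancy measures of the lifted MDP under $\bar P$. By standard MDP theory (Puterman 1994), $X$ is a polytope given by polynomially many flow constraints. It contains the occupancy measure of every history-dependent policy, and each $x\in X$ is realized by a Markov policy $\pi_x$ of the lifted MDP. The policy $\pi_x$ can be run in any model, and $\bar f(\pi_x)$ is linear in $x$.

**Definition 3.4 (Conductance).** Denote a leg by $(u,z,v)$, where $u,v$ are its checkpoints and $z$ is its last state-action pair. Define
$$c_\phi(x)=\min_{g:S\to\mathbb R}\ g(s_0)^2+\mathbb E^{\pi_x}_{\bar P}\sum_{(u,z,v)}\Big[(g(u)-g(v))^2+\kappa_\phi(z)(1-g(v))^2\Big].\tag{1}$$

For fixed $g$, the expression is affine in $x$, so $c_\phi$ is concave. Taking $g\equiv1$ shows $c_\phi\le1$. A minimizer is found by solving a linear system and clipping it to $[0,1]$, and it supplies a bounded supergradient. The ellipsoid method therefore solves the convex programs below to inverse-polynomial accuracy in polynomial time. We ignore the rounding of square roots, since knowing $h^2$ within a factor of two changes only constants.

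**Theorem 3.1 (Conductance Captures Evidence).**

*(a) For all $x\in X$ and all $\phi$, $d_\phi(\pi_x)\ge c_\phi(x)/3$.*

*(b) For every policy $\pi$ there is an $x\in X$ such that $\bar f(\pi_x)=\bar f(\pi)$ and, simultaneously for all $\phi$, $c_\phi(x)\ge d_\phi(\pi)/(4L^2)$.*

Part (a) is a form of the principle that a Markov chain has at least the capacity of its symmetrization (Gaudillière and Landim 2014). Part (b) uses the dyadic chaining of Rademacher and Menshov.

### 3.2 Algorithm

**Algorithm 1 (Median-Probe).** For $k=1,\dots,N$:

1. Let $b_k$ be the posterior before episode $k$. Compute its median MDP and an optimal policy $\bar\pi_k$ of that MDP.
2. Find $x_k\in X$ maximizing $\sum_\phi b_k(\phi)c_\phi(x)$ to within $1/N$.
3. Run $\pi_{x_k}$ for one episode.

Return $\hat\pi=\bar\pi_k$ for a uniformly random $k$.

### 3.3 Analysis of Sample Complexity

**Theorem 3.2 (Median-Probe Competes with the Bayes-Optimal Learner).** *Algorithm 1 runs in polynomial time. For every prior and all $N,K\ge1$,*
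$$\mathbb E f_\phi(\hat\pi)\ \ge\ V_K^*-CL\sqrt{\frac{K\,(1+\mathrm{Ent}(b_0))}{N}}.$$
*In particular, $N=O(K\log M\log^2H/\epsilon^2)$ episodes suffice to reach $V_K^*-\epsilon$.*

*Proof sketch.* The total information gained is at most $\mathrm{Ent}(b_0)$. So in a typical episode, no policy can collect much evidence against the median. Every $K$-episode learner then behaves almost as it would in the median MDP, where $\bar\pi_k$ is optimal. ∎

When the agent can return to its start, the extra episodes become part of a single run.

**Corollary 3.1 (Shortest Paths).** *Consider a BAMDP with observable goal states, not including $s_0$, and an action that returns to $s_0$ without redrawing $\phi$. Let $\tau$ be the time to reach a goal, and let $T\ge2$. In time polynomial in the input and $T$, one can minimize $\mathbb E\min\{\tau,T\}$ within a factor $O(\log M\log^2T)$.*

For the remaining guarantees we hold the median fixed over long stretches, using likelihood confidence sets in the style of Liu et al. (2022).

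**Definition 3.5 (Stages).** Fix $\beta\ge1$, and start with $W=\Phi$. The run consists of *blocks* of steps. After each block, discard from $W$ every model whose log-likelihood is more than $\beta$ below the maximum over $\Phi$. A *stage* uses the median $\bar P$ of the uniform distribution on its initial set $W$. It ends with the first block that leaves fewer than $3/4$ of those models. If $W$ becomes empty, the agent acts arbitrarily and there are no further stages.

**Lemma 3.3 (Bounded Evidence).** *There are at most $n_{\rm st}=1+\log_{4/3}M$ stages. For each $\phi$, the following event $\mathcal E$ has probability at least $1-2Me^{-\beta}$. The model $\phi$ is never discarded, and after any block that does not end its stage, the sum of $\kappa_\phi(z_t)$ over that stage is at most $90\beta$.*

*On $\mathcal E$, the values $D(P_\phi,\bar P)$ of all blocks sum to at most $B_0=n_{\rm st}(90\beta+1)$.*

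**Algorithm 2 (Discounted Median-Probe).** Let $H\ge2$ be the least power of two with $\gamma^H\le\epsilon/4$. Put $\theta=\epsilon^2/(20000L^2)$, $\theta'=\theta/192$ and $\beta=\ln(32M/(\theta'\delta))$. Proceed in stages. At the start of each block, with posterior $b$:

1. Unroll $H$ steps from the current state, and maximize $\sum_\phi b(\phi)c_\phi(x)$ to within $\theta$.
2. If the value found is at least $\theta$, run $\pi_x$ for $H$ steps. Call this block a *probe*.
3. Otherwise take one step of $\bar\pi$, a stationary optimal policy of $\bar P$ that is fixed for the stage.

**Theorem 3.3 (PAC-Bayes without Restarts).** *Let $\epsilon,\delta\in(0,1/2)$. In every discounted BAMDP, with probability at least $1-\delta$, Algorithm 2 has sample complexity*
$$O\Big(\frac{HL^2}{\epsilon^3}\,\log M\,\log\frac{ML}{\epsilon\delta}\,\log\frac1\delta\Big)=\tilde O\Big(\frac{\log^2M}{\epsilon^3(1-\gamma)}\Big).$$
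*It runs in polynomial time, with polynomial dependence on $1/\epsilon$, $1/(1-\gamma)$ and $\log(1/\delta)$.*

### 3.4 Analysis of Regret

Regret also charges for the reward lost while probing. Within a stage, put
$$\mathrm{gap}(\pi)=\bar f^*-\bar f(\pi),\qquad e_\phi=\max\{0,f_\phi^*-\bar f^*\}.$$
Probing costs $\mathrm{gap}(\pi)$ per episode, and leaving $\phi$ undetected costs $e_\phi$ per episode. We optimize this trade-off explicitly. We may round $K$ up to a power of two, since $R^*_K$ is nondecreasing and $R^*_{2K}\le2R_K^*$.

**Definition 3.6 (Schedule).** A *staircase* is a sequence $(n_j,\rho_j)_{j\le J}$ that starts at $(1,1)$, doubles exactly one coordinate at each step, satisfies $\rho_j\le n_j$, and stops when $n_J=K$. A *schedule* is a staircase together with points $x_j\in X$ such that $n_j\,\mathrm{gap}(\pi_{x_j})\le\rho_j$.

Put $\alpha=20000L^2$, $y_{\phi,j}=n_je_\phi+\rho_j$ and $y_{\phi,0}=0$. The cost of the schedule under $\phi$ is
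$$F_\phi=\sum_{j=1}^J(y_{\phi,j}-y_{\phi,j-1})\Big(1-\alpha\sum_{i<j}n_ic_\phi(x_i)\Big)_+.$$

We have $J\le2\log_2K+1$, and there are at most $K^2$ staircases. For a fixed staircase, $F_\phi$ is convex in $(x_j)$.

**Lemma 3.4 (Every Learner Yields a Schedule).** *Suppose a learner has expected $K$-episode regret $R_\phi$ in model $\phi$. For every median MDP, some schedule satisfies $F_\phi\le16R_\phi+32\sqrt K$ for all $\phi$.*

**Algorithm 3 (Scheduled Median-Probe).** Use episodes as blocks, with $\beta=\ln(2MK)$ and $m=\lceil10^5\alpha\beta\rceil$. At the start of a stage, with posterior $b$, find a schedule minimizing $\sum_\phi b(\phi)F_\phi$ to within 1. In phase $j=1,\dots,J$, run $\pi_{x_j}$ for $mn_j$ episodes. Stop the schedule when the stage or the run ends.

**Theorem 3.4 (Near-Bayes-Optimal Regret).** *Algorithm 3 runs in polynomial time. For every prior and every $K\ge2$, its Bayesian regret is at most*
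$$C\,L^2\,\log M\,\log K\,\log(MK)\,\big(R_K^*+\sqrt K\big).$$

### 3.5 Analysis of Extensions

Lee et al. (2018) ask how to handle continuous latent variables by sampling representative models. For our criterion, polynomially many posterior samples suffice.

**Proposition 3.1 (Arbitrary Priors).** *Let $\Phi$ be arbitrary, and suppose models can be sampled from the posterior. With polynomially many samples per episode, Theorem 3.2 holds with $\mathrm{Ent}(b_0)$ replaced by the supremum, over learners, of the mutual information between $\phi$ and $N$ episodes.*

**Proposition 3.2 (Continuous States and Actions).** *Let states and actions lie in compact metric spaces. Suppose rewards lie in $[0,1/H]$ and $\mathrm{TV}(P_\phi(z),P_\phi(z'))\le L_P\,d(z,z')$. Assume routines for likelihood ratios, Hellinger distances, mean rewards and probabilities of cells. Then Theorems 3.2 and 3.4 hold. The running time is polynomial in the size of a product cover of $S\times A$ at resolution $1/(L_PHn^2)$, where $n$ is the number of episodes run.*

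**Proposition 3.3 (Minimax Regret).** *If Algorithm 3 minimizes $\max_\phi F_\phi$, the bound of Theorem 3.4 holds for its regret in every model, with $R_K^*$ replaced by the minimax regret of the class.*

## 4 Hardness Results

Some relaxation of Bayes-optimality is necessary. The first result uses the standard encoding of clauses as latent models.

**Proposition 4.1 (Extra Experience Is Needed).** *Assume NP ≠ RP. No polynomial-time policy always attains $V_1^*-1/10$ in its first episode. Without the restart action, the objective of Corollary 3.1 has no polynomial-time $T^{1-\eta}$-approximation for any $\eta>0$.*

**Theorem 4.1 (The Additive Term Is Needed).** *Assume NP ≠ RP, and let $\eta\in(0,1/2)$. No polynomial-time learner has Bayesian regret at most $\mathrm{polylog}(\text{input size}\cdot K)\,(R_K^*+K^{1/2-\eta})$ on all instances.*

## 5 Discussion

The hardness of Bayes-optimal exploration can be traded for a polylogarithmic factor in experience. The agent needs the current belief, one reference MDP and convex optimization. It never computes a value function over beliefs.

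The results have limits. The constants are large, and we report no experiments. Rewards must be observed. In continuous spaces the running time still depends on a cover of states and actions, although the overhead in experience does not. We also do not know the best powers of the logarithms.

## References

- Bordais and Raskin. 2026. Multi-environment MDPs with prior and universal semantics. arXiv:2602.10938.
- Carr, Doddi, Konjevod and Marathe. 2000. On the red-blue set cover problem. *SODA*.
- Chekuri and Pál. 2005. A recursive greedy algorithm for walks in directed graphs. *FOCS*.
- Chen, Frazzoli, Hsu and Lee. 2016. POMDP-lite for robust robot planning under uncertainty. *ICRA*.
- Chen, Hassani, Karbasi and Krause. 2015. Sequential information maximization: When is greedy near-optimal? *COLT*.
- Dinur and Safra. 2004. On the hardness of approximating label-cover. *Information Processing Letters*.
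- Foster, Golowich and Han. 2023. Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*.
- Foster, Kakade, Qian and Rakhlin. 2021. The statistical complexity of interactive decision making. arXiv:2112.13487.
- Gaudillière and Landim. 2014. A Dirichlet principle for non reversible Markov chains and some recurrence theorems. *Probability Theory and Related Fields*.
- Glasgow and Rakhlin. 2023. Tight bounds for γ-regret via the decision-estimation coefficient. arXiv preprint.
- Golovin, Krause and Ray. 2010. Near-optimal Bayesian active learning with noisy observations. *NIPS*.
- Goo and Hong. 2026. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246.
- Gupta, Nagarajan and Ravi. 2017. Approximation algorithms for optimal decision trees and adaptive TSP problems. *Mathematics of Operations Research*.
- Håstad. 2001. Some optimal inapproximability results. *JACM*.
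- Hsu and Sabato. 2016. Loss minimization and parameter estimation with heavy tails. *JMLR*.
- Jayram. 2009. Hellinger strikes back: A note on the multi-party information complexity of AND. *RANDOM*.
- Kolter and Ng. 2009. Near-Bayesian exploration in polynomial time. *ICML*.
- Lee, Choudhury, Hou and Srinivasa. 2018. Bayes-CPACE: PAC optimal exploration in continuous space Bayes-adaptive Markov decision processes. arXiv:1810.03048.
- Lim, Hsu and Lee. 2017. Shortest path under uncertainty: Exploration versus exploitation. *UAI*.
- Liu, Chung, Szepesvári and Jin. 2022. When is partially observable reinforcement learning not scary? *COLT*.
- Prajapat, Mutný, Zeilinger and Krause. 2024. Submodular reinforcement learning. *ICLR*.
- Puterman. 1994. *Markov Decision Processes*. Wiley.
- Rohwedder. 2026. Approximating submodular orienteering via rooted subgraph decomposition. arXiv:2611.03212.
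- Rohwedder and Zenklusen. 2026. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539.
- Russo and Van Roy. 2018. Learning to optimize via information-directed sampling. *Operations Research*.

## 6 Supplementary Material

We use Ville's inequality: a nonnegative supermartingale starting at 1 ever exceeds $e^a$ with probability at most $e^{-a}$. For adapted $Y_i\in[0,1]$ we have $\mathbb E[e^{-Y_i}\mid\text{past}]\le e^{-\mathbb E[Y_i\mid\text{past}]/2}$. So with probability at least $1-e^{-a}$,
$$\sum_{i\le n}\mathbb E[Y_i\mid\text{past}]\le2\sum_{i\le n}Y_i+2a\quad\text{for all }n.\tag{2}$$

### 6.1 Proof of Lemma 3.1

Pad the experiment to a fixed length $n$ with steps on which the models agree. Work under $Q$, and put
$$\kappa_t=h^2(P(z_t),Q(z_t)),\qquad\Lambda_t=\prod_{i\le t}\sqrt{P(o_i\mid z_i)/Q(o_i\mid z_i)}.$$
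Then $\kappa_t$ is predictable and $\mathbb E[\Lambda_t\mid\text{past}]=(1-\kappa_t)\Lambda_{t-1}$. Also $\eta:=h^2(\mathbb P,\mathbb Q)=1-\mathbb E\Lambda_n$. Since $\Lambda_t^2$ is a supermartingale, every stopping time $\sigma\le n$ satisfies
$$\mathbb E(1-\Lambda_\sigma)^2\le2(1-\mathbb E\Lambda_\sigma).\tag{3}$$

**Lower bound.** The process $\Lambda_t\exp(\sum_{i\le t}\kappa_i)$ is a supermartingale. Hence $\mathbb E[\Lambda_n(1+D)]\le1$, that is, $\mathbb E[\Lambda_nD]\le\eta$. Since $D\le2\Lambda_nD+(1-\Lambda_n)^2$, (3) gives $\mathbb ED\le4\eta$.

**Upper bound.** Let $\sigma$ be the largest $t\le n$ with $\sum_{i\le t}\kappa_i\le1/2$. It is a stopping time because $\kappa$ is predictable. Put
$$D'=\sum_{i\le\sigma}\kappa_i,\qquad Z=\prod_{i\le\sigma}(1-\kappa_i)\ge1-D',\qquad\eta'=1-\mathbb E\Lambda_\sigma.$$
Optional stopping gives $\mathbb E[\Lambda_\sigma/Z]=1$. Every real $\lambda$ satisfies $\lambda\le2+(\lambda-1)^2/4$. Using this, (3) and $D'\le\min\{D,1/2\}$,
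$$\eta'=\mathbb E[\Lambda_\sigma(1/Z-1)]\le2\,\mathbb E[\Lambda_\sigma D']\le4\,\mathbb ED+\eta'/2.$$
Thus $\eta'\le8\,\mathbb ED$. In the same way,
$$\eta-\eta'\le\mathbb E[\Lambda_\sigma\mathbf 1_{\sigma<n}]\le2\Pr(\sigma<n)+\eta'/2\le4\,\mathbb ED+\eta'/2.$$
Hence $\eta\le16\,\mathbb ED$. The two consequences follow from symmetry in $P,Q$ and from $\mathrm{TV}\le\sqrt2\,h$. ∎

### 6.2 Proof of Lemma 3.2

Let $G\subseteq\Phi$ have weight at least $3/4$. Fix $z$, and put $\mu=\sum_{\psi\in G}w(\psi)h^2(Q(z),P_\psi(z))$ and $r=\sqrt{5\mu}$. By Markov's inequality, the ball of radius $r$ about $Q(z)$ has weight at least $3/4-1/5>1/2$.

The ball of radius $2r$ about any of its members contains it, so the median's ball has radius at most $2r$. The median's ball and the ball about $Q(z)$ have total weight above 1, so they meet. Therefore
$$h^2(Q(z),\bar P(z))\le9r^2=45\sum_{\psi\in G}w(\psi)h^2(Q(z),P_\psi(z)).\tag{4}$$

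For (a), take $G$ to be the stated set and sum (4) over the steps. For (b), use that set with $B=1$. If $w(G)\ge3/4$, sum (4) again. Otherwise the right side of (b) exceeds $45/4$. ∎

### 6.3 Proof of Theorem 3.1

Write $\kappa=\kappa_\phi$. All expectations are under $\bar P$.

**Part (a).** Run $\pi_x$. At the end of each leg $(u,z,v)$, independently ring a bell with probability $\kappa(z)$. Let $g(u)$ be the probability of a ring after checkpoint $u$. This is well defined because $\pi_x$ is Markov in the lifted MDP. We have $g=0$ at time $H$, and a union bound gives $g(s_0)\le d_\phi(\pi_x)$.

Conditioning on one leg gives
$$\mathbb E[g(u)-g(v)\mid u]=\mathbb E[\kappa(z)(1-g(v))\mid u]\ge0.\tag{5}$$
The differences $g(u)-g(v)$ telescope to $g(s_0)$. Hence
$$\mathbb E\sum\kappa(z)(1-g(v))^2\le\mathbb E\sum\kappa(z)(1-g(v))=g(s_0).$$
The differences $g(u)^2-g(v)^2$ telescope to $g(s_0)^2$. So on every path,
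$$g(s_0)^2+\sum(g(u)-g(v))^2=2\sum g(u)\,(g(u)-g(v)).$$
By (5) and $g\le1$, the right side has expectation at most $2g(s_0)$. Substituting this $g$ in (1) gives $c_\phi(x)\le3g(s_0)\le3d_\phi(\pi_x)$.

**Part (b).** In the lifted MDP, draw $j$ uniformly from $\{0,\dots,L-1\}$, use only legs of length $2^j$, and choose actions as $\pi$ does. Let $x$ be the occupancy measure. It does not depend on $\phi$, and $\bar f(\pi_x)=\bar f(\pi)$.

The expectation in (1) depends only on $x$, so we may evaluate it under this policy. Each dyadic interval is a leg with probability $1/L$, independently of the trajectory. Thus for any $g$, the expression in (1) is at least $\mathbb E^\pi[U]/L$, where
$$U=g(s_0)^2+\sum_{[t,t']\text{ dyadic}}\big(g(s_t)-g(s_{t'})\big)^2+\sum_{t<H}\kappa(z_t)\big(1-g(s_{t+1})\big)^2.$$

Fix a trajectory. Suppose $g(s_t)\ge1/2$ for some $t$. The interval $[0,t]$ splits into at most $L-1$ dyadic intervals, so Cauchy–Schwarz gives $U\ge1/(4L)$. Otherwise $g<1/2$ along the trajectory, and $U\ge\frac14\sum_t\kappa(z_t)$. In both cases $U\ge D(P_\phi,\bar P)/(4L)$. Take expectations and minimize over $g$. ∎

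### 6.4 Proof of Theorem 3.2

Condition on the history before episode $k$, and write $b=b_k$. Let $\mathbb P_\phi$ be the law of episode $k$ under $P_\phi$, and let $\mathbb P_b$ be the posterior mixture. The information gained is $I_k=\mathbb E_{\phi\sim b}\mathrm{KL}(\mathbb P_\phi\|\mathbb P_b)$. From $\mathrm{KL}\ge2h^2$ and the triangle inequality,
$$\mathbb E_{\phi,\psi\sim b}\,h^2(\mathbb P_\phi,\mathbb P_\psi)\le2I_k.$$
Lemma 3.1, Lemma 3.2(b) and Lemma 3.1 again give
$$d_\phi(\pi_{x_k})\le64\,\mathbb E_{P_\phi}D(P_\phi,\bar P)\le C\,\mathbb E_{\psi\sim b}\,\mathbb E_{P_\phi}D(P_\phi,P_\psi)\le C\,\mathbb E_{\psi\sim b}\,h^2(\mathbb P_\phi,\mathbb P_\psi).\tag{6}$$
Put $\delta_k=\sup_\pi\mathbb E_{\phi\sim b}\,d_\phi(\pi)$. Theorem 3.1, the choice of $x_k$ and (6) give
$$\delta_k\le4L^2\big(3\,\mathbb E_{\phi\sim b}\,d_\phi(\pi_{x_k})+1/N\big)\le CL^2(I_k+1/N).\tag{7}$$
By the chain rule, $\sum_k\mathbb EI_k\le\mathrm{Ent}(b_0)$. For uniformly random $k$, therefore,
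$$\mathbb E\delta_k\le CL^2(1+\mathrm{Ent}(b_0))/N.$$

Now fix any $K$-episode learner, started afresh. Let $v_\phi$ be its expected return in episode $K$ under $P_\phi$. Under $\bar P$, that return is at most $\bar f^*$, and the learner's choices do not depend on $\phi$. Evidence is subadditive over episodes, so the whole run has $\mathbb E_{\phi\sim b}\mathbb E_{\bar P}D(P_\phi,\bar P)\le K\delta_k$. Lemma 3.1 and Jensen's inequality give
$$\mathbb E_{\phi\sim b}\,v_\phi\le\bar f^*+6\sqrt{K\delta_k},\qquad\mathbb E_{\phi\sim b}\,f_\phi(\bar\pi_k)\ge\bar f^*-6\sqrt{\delta_k}.$$
Average over the history and over $k$, using $\mathbb Eb_k=b_0$. This yields
$$\mathbb E_{\phi\sim b_0}v_\phi\le\mathbb Ef_\phi(\hat\pi)+12\sqrt{K\,\mathbb E\delta_k}.$$
Taking the supremum over learners completes the proof. ∎

### 6.5 Proof of Corollary 3.1

We use the standard doubling argument for latency objectives. Round $j=1,\dots,J=\lceil\log_2T\rceil$ consists of episodes of length $2^j$, separated by restarts, with reward 1 for first reaching a goal. Starting from the current posterior, run Algorithm 1 and then its output policy. Choose $N=O(\log M\log^2T)$ so that the error in Theorem 3.2 with $K=1$ is at most $1/4$. The actual run stops at the first goal.

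Let $u_j$ be the probability that no goal is reached by the end of round $j$, with $u_0=1$. Let $p_j$ be the probability that an optimal policy has $\tau>2^j$. Apply Theorem 3.2 at each history that enters round $j$, comparing with that policy. Posteriors average to the prior, so $u_j\le p_j+u_{j-1}/4$.

Round $j$ takes at most $4N2^j$ steps, and a completed round $J$ takes at least $T$. So the cost is at most $4NU$, where $U=\sum_{j\le J}2^ju_{j-1}$. The recurrence gives
$$U\le2+2\sum_{j<J}2^jp_j+U/2.$$
Finally, $\sum_{j<J}2^j\mathbf 1_{\tau>2^j}\le2\min\{\tau,T\}$. Hence $U\le4+8\,\mathrm{OPT}\le12\,\mathrm{OPT}$. ∎

### 6.6 Proof of Lemma 3.3

Each completed stage multiplies $|W|$ by less than $3/4$, which bounds the number of stages. Let $\ell_\psi$ be the running log-likelihood of $\psi$. Under $P_\phi$, both
$$e^{\ell_\psi-\ell_\phi}\qquad\text{and}\qquad\exp\Big(\tfrac12(\ell_\psi-\ell_\phi)+\sum_th^2(P_\phi(z_t),P_\psi(z_t))\Big)$$
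are supermartingales. With probability at least $1-2Me^{-\beta}$, none of these $2M$ processes ever exceeds $e^\beta$.

The first bound then keeps $\phi$ in $W$. Any surviving $\psi$ has $\ell_\psi\ge\ell_\phi-\beta$, so the second gives $\sum_th^2(P_\phi(z_t),P_\psi(z_t))\le2\beta$. While a stage continues, at least $3/4$ of its models survive, and Lemma 3.2(a) gives the bound $90\beta$. The last block of each stage adds at most 1 to the total evidence. ∎

### 6.7 Proof of Theorem 3.3

Call the start of a probe or the end of a stage an *interruption*.

**Most greedy steps are near-optimal.** Consider a step taken by rule 3, in state $s$ with posterior $b$. The maximum in rule 1 is at most $2\theta$. By Theorem 3.1(b) and Lemma 3.1, every $H$-step policy satisfies
$$\mathbb E_{\phi\sim b}\,\mathrm{TV}(\mathbb P_\phi,\bar{\mathbb P})\le6\sqrt{8L^2\theta}\le\epsilon/8.$$
Truncating a return after $H$ steps changes it by at most $\epsilon/4$. Let $\bar V$ be the optimal value of $\bar P$. Then $V^*(s,b)\le\bar V(s)+3\epsilon/8$, and following $\bar\pi$ for $H$ steps earns at least $\bar V(s)-3\epsilon/8$ under $b$. So the step is $\epsilon$-optimal unless an interruption in the next $H$ steps has conditional probability above $\epsilon/4$. Call such a step *unstable*.

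**There are few probes.** Given the observed history, each probe has expected evidence at least $\theta/(3\cdot64)=\theta'$, by Theorem 3.1(a) and Lemma 3.1. Also $\Pr(\mathcal E^c)\le\theta'\delta/16$. By Ville's inequality, with probability at least $1-\delta/4$ we have $\Pr(\mathcal E^c\mid\text{history})\le\theta'/4$ at all times.

Take any history between blocks that satisfies this bound. Let $N'$ be the number of further probes, capped at $n=\lceil4B_0/\theta'\rceil$. Lemma 3.3 gives
$$\theta'\,\mathbb E[N'\mid\text{history}]\le B_0+n\theta'/4\le n\theta'/2.$$
So $n$ further probes occur with conditional probability at most $1/2$. Iterating, with probability at least $1-\delta/2$ the number of interruptions is at most
$$n_{\rm int}=n\lceil\log_2(4/\delta)\rceil+n_{\rm st}.$$

**There are few unstable steps.** Cover the unstable steps greedily by disjoint windows of length $H$, each beginning at an unstable step. Apply (2) to the indicators that these windows contain an interruption. Except with probability $\delta/4$, there are at most $(8/\epsilon)(n_{\rm int}+\ln(4/\delta))$ windows.

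On $\mathcal E$, every step that is not $\epsilon$-optimal lies in a probe or a window. Thus with probability at least $1-\delta$ there are $O(Hn_{\rm int}/\epsilon)$ such steps. Substituting $n=O(L^2\beta\log M/\epsilon^2)$ gives the bound. ∎

### 6.8 Proof of Lemma 3.4

**The staircase.** Suppose we have reached $(n,\rho)$ with $n<K$. Run the learner in $\bar P$. Let $\nu$ be the largest $k\le n$ with $\sum_{i\le k}\mathrm{gap}(\pi_i)\le\rho$. Whether $k\le\nu$ is known before episode $k$. Double $n$ if $\Pr_{\bar P}(\nu=n)\ge1/2$, and double $\rho$ otherwise. If $\rho=n$ then $\nu=n$ surely, so this defines a staircase.

**The policies.** For each such $(n,\rho)$, define a policy $q$. With probability $1/2$ it plays $\bar\pi$. Otherwise it draws $k$ uniformly from $\{1,\dots,n\}$, simulates the learner in $\bar P$, and plays $\pi_k$ if $k\le\nu$ and $\bar\pi$ if not. Then $n\,\mathrm{gap}(q)\le\rho$.

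Let $x_j$ be the point that Theorem 3.1(b) assigns to the policy $q_j$ of step $j$, with $q_J=\bar\pi$. This is a schedule.

Say that $\phi$ is *caught* at step $j<J$ if $n_jd_\phi(q_j)\ge1/5000$. In that case $\alpha n_jc_\phi(x_j)\ge1$. Let $j^*$ be the first step at which $\phi$ is caught, or $J$ if there is none. Then $F_\phi\le y_{\phi,j^*}$.

**A model that is not caught costs the learner.** Suppose $\phi$ is not caught at $(n,\rho)$. By the definition of $q$,
$$n\,d_\phi(\bar\pi)\le\tfrac1{2500},\qquad\mathbb E_{\bar P}\sum_{k\le\nu}d_\phi(\pi_k)\le\tfrac1{2500}.\tag{8}$$
By Lemma 3.1, the first inequality gives $f_\phi^*-\bar f^*\ge-1/\sqrt n$. The second shows that the learner's transcript, stopped after episode $\nu$, has laws under $P_\phi$ and $\bar P$ within total variation $0.12$.

Let $Y=\sum_{k\le\nu}(f_\phi^*-f_\phi(\pi_k))$. This is a nonnegative function of the stopped transcript, and $R_\phi\ge\mathbb E_{P_\phi}Y$. Let $G$ be the event $\sum_{k\le\nu}d_\phi(\pi_k)\le1$. On $G$, Lemma 3.1 and Cauchy–Schwarz give $\sum_{k\le\nu}|f_\phi(\pi_k)-\bar f(\pi_k)|\le6\sqrt n$. Hence on $G$,
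$$Y\ge\nu e_\phi+\sum_{k\le\nu}\mathrm{gap}(\pi_k)-7\sqrt n.$$
By (8), $\Pr_{\bar P}(G^c)\le1/2500$. There are two cases.

- If $n$ is doubled, then $G\cap\{\nu=n\}$ has $P_\phi$-probability at least $\frac12-\frac1{2500}-0.12>\frac14$. On this event $Y\ge ne_\phi-7\sqrt n$. Hence $ne_\phi\le4R_\phi+8\sqrt K$.
- If $\rho$ is doubled, then $G\cap\{\nu<n\}$ has $P_\phi$-probability above $1/4$. On this event the gaps sum to more than $\rho-1$. Hence $\rho\le4R_\phi+8\sqrt K$.

Apply these bounds to the last doubling of each coordinate before step $j^*$. A coordinate that was never doubled equals 1. We obtain $y_{\phi,j^*}\le16R_\phi+32\sqrt K$. ∎

### 6.9 Proof of Theorem 3.4 and Proposition 3.3

Episodes after $W$ becomes empty contribute at most $K\Pr(\mathcal E^c)\le1$. In every other episode,
$$f_\phi^*-f_\phi(\pi_k)\le\big[e_\phi+\mathrm{gap}(\pi_k)\big]+\big|\bar f(\pi_k)-f_\phi(\pi_k)\big|.\tag{9}$$

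**The second term.** Let $D_k$ be the evidence $D(P_\phi,\bar P)$ of episode $k$. By Lemma 3.1, this term is at most $6\sqrt{\mathbb E[D_k\mid\phi,\text{past}]}$. By Lemma 3.3, $\mathbb E\sum_kD_k\le B_0+1$. So its expected total is at most $6\sqrt{K(B_0+1)}$.

**The first term.** Condition on $\phi$ and on the history at the start of a stage. Let $j(\phi)$ be the first $j<J$ with $\alpha\sum_{i\le j}n_ic_\phi(x_i)\ge1/2$, or $J$ if there is none. The definition of $F_\phi$ gives $y_{\phi,j(\phi)}\le2F_\phi$.

Suppose $j(\phi)<J$, and imagine phases $1,\dots,j(\phi)$ run to completion. By Theorem 3.1(a) and Lemma 3.1, their expected total evidence is at least
$$\frac m{192}\sum_{i\le j(\phi)}n_ic_\phi(x_i)\ge\frac m{384\alpha}\ge200\beta.$$
By (2), the realized total exceeds $90\beta$ except with probability $e^{-\beta}\le1/K$. On $\mathcal E$, the stage then ends by the end of phase $j(\phi)$. If $j(\phi)=J$, the run itself ends by then, since phase $J$ has at least $K$ episodes.

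Outside these failures, the first term of (9) sums over the stage to at most
$$m\sum_{i\le j(\phi)}y_{\phi,i}\le2mJF_\phi.$$
The failures have total probability at most $(1+n_{\rm st})/K$, so they contribute $O(\log M)$.

Let $R_\phi$ be the regret in $\phi$ of a Bayes-optimal learner for $b_0$. By Lemma 3.4, the chosen schedule satisfies
$$\mathbb E_{\phi\sim b}F_\phi\le16\,\mathbb E_{\phi\sim b}R_\phi+32\sqrt K+1.$$
Since $b$ is the posterior and $R_\phi\ge0$, we have $\mathbb E[\mathbf 1\{\text{stage occurs}\}\,\mathbb E_{\phi\sim b}R_\phi]\le R_K^*$. Summing over stages bounds the regret by $Cn_{\rm st}mJ(R_K^*+\sqrt K)$, which is the claim.

For Proposition 3.3, apply Lemma 3.4 to a minimax learner. It bounds $\max_\phi F_\phi$ in every stage, and the rest of the argument holds for each fixed $\phi$. ∎

### 6.10 Proof of Proposition 3.1

In steps 1 and 2 of Algorithm 1, replace $b_k$ by the empirical distribution $\hat w$ of fresh posterior samples. Given the history, these samples are independent of $\phi$. Consider two families of $[0,1]$-valued functions of a model $\psi$:

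- $c_\psi(x)$, indexed by the reference model $\bar P$ and the point $x$;
- $\mathbb E_{\phi\sim b_k}h^2(\mathbb P^\pi_\phi,\mathbb P^\pi_\psi)$, indexed by the Markov policy $\pi$ of the lifted MDP.

Each index consists of polynomially many numbers in $[0,1]$. Changing them by at most $\xi\le1$ changes the function by at most $\mathrm{poly}\cdot\sqrt\xi$, uniformly in $\psi$. For the first family this follows from (1) with $g\in[0,1]^S$. For the second it follows by coupling the two policies. Both cases use $h^2\le\mathrm{TV}$.

Hoeffding's inequality and a union bound over a net now apply. With polynomially many samples, every empirical mean is within $1/N$ of its posterior mean, except with probability $1/N$.

Inequality (6) holds with $\psi\sim\hat w$. So (7) holds with a larger constant, outside an event that adds at most $1/N$ to $\mathbb E\delta_k$. The sum $\sum_k\mathbb EI_k$ is the mutual information of the run. The rest of the proof of Theorem 3.2 is unchanged. ∎

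### 6.11 Proof of Proposition 3.2

Let $[z]$ be the cover point of $z$, and define $P'_\phi(z)=P_\phi([z])$. This BAMDP has finitely many states and actions. Its outcomes still reveal the exact next state, so both BAMDPs have the same learners. Our proofs use outcomes only through their densities, and so they apply to $P'$.

Under any learner, the two processes can be coupled to disagree with probability at most $1/(Hn^2)$ per step. In Theorem 3.2 we may assume $K\le N=n$, so both returns change by $O(1/N)$. In Theorem 3.4 we have $n=K$, so each $f_\phi^*$ changes by at most $1/K^2$ and every regret changes by $O(1)$. The stated bounds absorb these errors. ∎

### 6.12 Proof of Proposition 4.1

Take a 3-CNF formula with $n$ variables and $M$ clauses, and let $\phi$ be a uniformly random clause. The agent sets the variables in order. It reaches the goal as soon as it satisfies $\phi$, and enters a trap if it never does. Simulating a policy along the history with no goal produces a random assignment. The policy's success probability is the expected fraction of clauses this assignment satisfies.

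It is NP-hard to distinguish satisfiable formulas from those in which at most a $0.89$ fraction of clauses can be satisfied (Håstad 2001). This proves the first claim.

For the second, choose a polynomially large $T$ with $T^\eta>2nM$. A satisfiable formula has optimal cost at most $n$, while any unsatisfying assignment costs at least $T/M$. A $T^{1-\eta}$-approximate policy therefore yields a satisfying assignment with probability at least $1/2$. ∎

### 6.13 Proof of Theorem 4.1

In Red-Blue Set Cover, we are given sets of red and blue elements. We must cover every blue element while covering as few red elements as possible. Approximating the optimum within any polylogarithmic factor is NP-hard (Carr et al. 2000; Dinur and Safra 2004). Let a large $n$ bound the numbers of sets and elements. By adding one red element to every set, assume the optimum is $r\ge1$.

**Construction.** Choose an even integer $c\ge14/\eta$, and put
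$$K=n^c,\qquad\lambda=n^{-2}K^{-1/2},\qquad m_1=K/n^{12},\qquad m_2=K/n^7.$$
Each red element is a model of prior weight $1/(4n)$. Each blue element is a model of weight $n^{-8}$. A null model has the remaining weight, which is at least $1/2$.

An episode consists of one action: idle, clear$(v)$ for a red $v$, test$(E)$ for a set $E$, or fix$(u)$ for a blue $u$. The reward is Bernoulli, with mean $1/2$ for the actions listed below and $1/2-\lambda$ for all others.

| Model | Actions with mean $1/2$ | Signal naming the model |
|---|---|---|
| null | idle and all tests | never |
| red $v$ | idle and tests of sets avoiding $v$ | probability $1/m_1$ on clear$(v)$ |
| blue $u$ | fix$(u)$ | probability $1/(nm_2)$ on tests of sets containing $u$ |

Signals are independent of rewards.

**A good cover gives small regret.** Let $\ell=\lceil\ln K\rceil$. Clear each of the $r$ red elements of an optimal cover $\ell m_1$ times. Then test each of its sets $\ell nm_2$ times, and then idle. After any signal, act optimally. Clearing and testing take at most $2n^2\ell m_2\le K$ episodes, and a needed signal is missed with probability at most $1/K$. Hence
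$$R_K^*\le\lambda\big(r\ell m_1+n^{-7}\cdot2n^2\ell m_2+1\big)\le4\lambda r\ell m_1.$$
Also $K^{1/2-\eta}\le\lambda m_1$. A learner as in the statement would therefore have regret at most $\lambda Qrm_1$, where $Q=\mathrm{polylog}(n)$ and $Qr\le n^2$.

**Small regret gives a good cover.** Consider the following events, each restricted to runs with no signal.

- $E_v$: clear$(v)$ is played fewer than $m_1$ times, but some set containing $v$ is tested at least $m_2$ times.
- $E_u$: every set containing $u$ is tested fewer than $m_2$ times, and fix$(u)$ is played at most $K/2$ times.

The first forces regret $\lambda m_2$ in model $v$, and the second forces regret $\lambda K/2$ in model $u$. The regret bound gives $\Pr_v(E_v)\le4/n^2$ and $\Pr_u(E_u)\le2/n^2$.

We transfer these bounds to the null model. Turning off the signal multiplies the probability of each transcript in these events by at most 4, because $(1-1/k)^k\ge1/4$ for $k\ge2$. The resulting law differs from the null law only in its rewards. By Pinsker's inequality, the two laws are within total variation $O(\lambda\sqrt K)=O(n^{-2})$. So under the null model, some event $E_v$ or $E_u$ occurs with probability $O(1/n)$.

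Under the null model, Markov's inequality shows that with probability at least $3/4$ there are at most $8Qrm_1<K/2$ clear and fix actions. Simulate the learner in that model, and output the sets tested at least $m_2$ times. With probability $3/4-O(1/n)$, these sets cover every blue element, and each red element they cover was cleared at least $m_1$ times. They then cover at most $8Qr$ red elements. This is a randomized polylogarithmic approximation, which implies NP = RP. ∎
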